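# Exact orders of convergence of an SSDP algorithm at regular solutions of nonlinear semidefinite programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential semidefinite programming (SSDP) algorithm of Li and Zhang uses bounded, uniformly positive definite matrices and a second-order correction with an exponent $\varrho\in(2,3)$. We ask which orders of convergence it can have as the matrices and their bounds vary. We consider $C^3$ data and a nondegenerate, strictly complementary KKT point, with nonzero multiplier and nontrivial critical subspace, that satisfies the second-order sufficient condition with the sigma term. For runs that eventually take unit steps, the attainable exact Q-orders above one form the interval $(1,\varrho]$ if the Hessian of the Lagrangian is positive in some critical direction. Otherwise they reduce to the single point $\varrho$, and every run converging to the point is either at best linear or of exact order $\varrho$. An explicit update attains order $\varrho$ from nearby feasible points in a cone, even without strict complementarity. In the single-order case, if an update has fixed bounds and samples the objective only at the iterates, an arbitrarily small $C^3$ perturbation destroys its superlinear convergence.

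**Keywords:** Nonlinear semidefinite programming; Sequential semidefinite programming; Second-order correction; Sigma term; Order of convergence

## 1 Introduction

We study the nonlinear semidefinite programming (NLSDP) problem

$$\min\ f(x)\quad\text{s.t.}\quad \mathcal A(x)\preceq0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $\mathcal A:\mathbb R^n\to\mathbb S^m$, and $\mathbb S^m$ is the space of symmetric matrices of order $m$.

Such problems arise in robust control and model reduction [1, 2]. SSDP methods solve them through quadratic semidefinite subproblems with a matrix $H_k$ in the objective. When $H_k$ is the Hessian of the Lagrangian $L$, fast local convergence is well understood [1–5], but the subproblems need not be convex. Line search methods such as [6, 7] use positive definite matrices instead. The usual requirement is

$$aE_n\preceq H_k\preceq\bar aE_n\quad\text{for all }k, \tag{1.2}$$

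where $E_n$ is the identity and $0<a\le\bar a$.

Following Zhao and Chen [8], Li and Zhang [7] add to the direction $d^k$ a correction that moves the trial point into the feasible set by $\|d^k\|^\varrho$, where $\varrho\in(2,3)$. This device is familiar from feasible SQP methods [9]. They obtain superlinear convergence under nondegeneracy, strict complementarity, the strong second-order sufficient condition with the sigma term [10], and the Dennis–Moré condition

$$\|(\nabla^2_{xx}L(x^k,\Lambda_k)-H_k)d^k\|=o(\|d^k\|). \tag{1.3}$$

Two points are left unexplained. (1) Because of the sigma term, the limiting Hessian $W$ of the Lagrangian need not be positive anywhere on the critical subspace $T$. For a linear semidefinite program, (1.2) and (1.3) even contradict each other. (2) The exponent $\varrho$ does not appear in the conclusion, so it seems to be only a technical parameter.

In this paper we ask which orders of convergence the algorithm can have when $\{H_k\}$ ranges over all sequences satisfying (1.2) for some $a,\bar a$. We say that $x^k\to x^*$ has *exact order* $q$ if $\|x^{k+1}-x^*\|/\|x^k-x^*\|^q$ stays between two positive constants. Under the regularity assumptions of Sect. 2, start from any point near the solution and different from it. The exact orders $q>1$ attainable with eventually unit steps then form the set

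$$\mathcal Q=\begin{cases}(1,\varrho],&\text{if }u^TWu>0\text{ for some }u\in T,\\ \{\varrho\},&\text{otherwise.}\end{cases} \tag{1.4}$$

In the second case, which includes the linear semidefinite programs satisfying our assumptions, the algorithm can converge faster than quadratically but cannot have exact order two.

The closest earlier result is due to Diehl, Jarre and Vogelbusch [11], who showed by an example that convex conic subproblems can destroy superlinear convergence. Linear rates for prescribed Hessian approximations are studied in [12, 13], and our Lemma 4.1 is an estimate of the same kind. Formula (1.4) shows that the inward correction removes the obstruction of [11], and that it restores exactly one superlinear order when $W\preceq0$ on $T$. We know of no earlier result of this type.

Section 2 contains notation and assumptions. Section 3 recalls the algorithm and analyzes one iteration. Section 4 proves the gap between linear convergence and order $\varrho$, and Sect. 5 proves (1.4). Section 6 treats updates that sample the objective only at the iterates. Examples and concluding remarks follow.

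## 2 Preliminaries

Symmetric matrices carry the inner product $\langle A,B\rangle=\operatorname{Tr}(AB)$ and its norm. Adjoints and Moore–Penrose inverses are denoted by $*$ and $\dagger$. Let $L(x,\Lambda)=f(x)+\langle\Lambda,\mathcal A(x)\rangle$.

Throughout, $x^*$ is a KKT point of (1.1) with multiplier $\Lambda_*$. With $\mathcal A_*=\mathcal A(x^*)$, this means

$$\nabla_xL(x^*,\Lambda_*)=0,\qquad \mathcal A_*\preceq0,\qquad\Lambda_*\succeq0,\qquad\Lambda_*\mathcal A_*=0.$$

Put $W=\nabla^2_{xx}L(x^*,\Lambda_*)$, $r=\operatorname{rank}\mathcal A_*$ and $p=m-r$.

We use a standard local reduction of the constraint (cf. [14]). After a permutation, the leading $r\times r$ block of $\mathcal A_*$ is negative definite. For $Y$ near $\mathcal A_*$, partitioned accordingly, let

$$U(Y)=\begin{pmatrix}-Y_{11}^{-1}Y_{12}\\E_p\end{pmatrix},\qquad S(Y)=Y_{22}-Y_{21}Y_{11}^{-1}Y_{12}.$$

Then $Y\preceq0$ if and only if $S(Y)\preceq0$, and likewise for $\prec$. Also, $Y$ has rank $r$ if and only if $S(Y)=0$, in which case the columns of $U(Y)$ span $\ker Y$. With $U=U(Y)$ and $Y^-=\operatorname{diag}(Y_{11}^{-1},0)$, differentiation gives

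$$DS(Y)B=U^TBU,\qquad D^2S(Y)[B,B]=-2U^TBY^-BU. \tag{2.1}$$

Define

$$G=S\circ\mathcal A,\qquad J=DG(x^*),\qquad T=\ker J,\qquad U_*=U(\mathcal A_*).$$

Let $\Pi$ be the orthogonal projector onto $T$, and write $C_T=\Pi C|_T$ for $C\in\mathbb S^n$. The KKT conditions give

$$\Lambda_*=U_*\Phi_*U_*^T,\qquad\Phi_*\succeq0,\qquad\nabla f(x^*)=-J^*\Phi_*.$$

The function $\ell=f+\langle\Phi_*,G\rangle$ has zero gradient at $x^*$. By (2.1), its Hessian there is $M=W+\Sigma$, where

$$h^T\Sigma h=-2\langle\Lambda_*,B\mathcal A_*^-B\rangle\ge0,\qquad B=D\mathcal A(x^*)h.$$

For $h\in T$, the columns of $BU_*$ lie in the range of $\mathcal A_*$, so $\mathcal A_*^-$ may be replaced by $\mathcal A_*^\dagger$. Thus $\Sigma$ agrees on $T$ with the sigma term of [7, 10].

We use the following assumptions.

**A 1** The functions $f$ and $\mathcal A$ are of class $C^3$.

**A 2** Condition (1.2) holds for some $0<a\le\bar a$.

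**A 3** $\Lambda_*\ne0$, and $J$ maps onto $\mathbb S^p$ (constraint nondegeneracy).

**A 4** $T\neq\{0\}$, and $M_T\succ0$.

**A 5** $\Phi_*\succ0$ (strict complementarity).

The strong second-order sufficient condition with the sigma term implies $M_T\succ0$. Under A5 the two are equivalent, and $T$ is the critical cone. Finally, put

$$\omega=\max\{u^TWu:\ u\in T,\ \|u\|=1\},\qquad v=-J^\dagger(U_*^TU_*).$$

Under A3,

$$Jv\prec0,\qquad \nabla f(x^*)^Tv=\operatorname{Tr}\Lambda_*>0. \tag{2.2}$$

## 3 The algorithm

Let $P(x)=\max\{\lambda_{\max}(\mathcal A(x)),0\}$ and $\theta_\alpha=f+\alpha P$.

**Algorithm A** (Li and Zhang [7])

- **Step 0.** Choose $x^0$, $H_0\succ0$, $\varrho\in(2,3)$, $\beta\in(0,\frac12)$, $\sigma\in(0,1)$, $\bar P\in(1,10)$ and $\alpha_0,\eta_1>0$. Set $k=0$.
- **Step 1.** Find the least $z_k\ge0$ such that $\mathcal A(x^k)+D\mathcal A(x^k)d\preceq z_kE_m$ for some $\|d\|\le1$. Stop if $z_k=P(x^k)>0$.
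- **Step 2.** Let $d^k$ minimize $Q_k(d)=\nabla f(x^k)^Td+\frac12d^TH_kd$ subject to $\mathcal A(x^k)+D\mathcal A(x^k)d\preceq z_kE_m$. Stop if $d^k=0$.
- **Step 3.** Let the columns of $N_k$ be an orthonormal basis of $\ker(\mathcal A(x^k)+D\mathcal A(x^k)d^k)$. Let $\tilde d^k$ minimize $Q_k(d^k+h)$ over $h$ subject to
$$N_k^T\big(\mathcal A(x^k+d^k)+D\mathcal A(x^k)h\big)N_k=-\|d^k\|^\varrho E. \tag{3.1}$$
Take $\tilde d^k=0$ if there is no solution or if it is longer than $d^k$.
- **Step 4.** Put $\Delta_k(\alpha)=\nabla f(x^k)^Td^k-\alpha(P(x^k)-z_k)$. If $\Delta_k(\alpha_k)\le-(d^k)^TH_kd^k$, keep $\alpha_{k+1}=\alpha_k$. Otherwise set
$$\alpha_{k+1}=\frac{\nabla f(x^k)^Td^k+(d^k)^TH_kd^k}{P(x^k)-z_k}+\eta_1.$$
- **Step 5.** Let $t_k$ be the largest $t\in\{1,\sigma,\sigma^2,\dots\}$ with
$$\theta_{\alpha_{k+1}}(x^k+td^k+t^2\tilde d^k)\le\theta_{\alpha_{k+1}}(x^k)+\beta t\Delta_k(\alpha_{k+1}).$$
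If $P(x^k)>\bar P$, also require $P(x^k+td^k)\le P(x^k)$.
- **Step 6.** Set $x^{k+1}=x^k+t_kd^k+t_k^2\tilde d^k$, choose any $H_{k+1}\succ0$, increase $k$ and go to Step 1.

In [7], $H_0=E_n$. We leave $H_0$ free because our results concern the tail of the iteration. A *run* is an infinite sequence generated by Algorithm A. We write $e_k=x^k-x^*$. The algorithm stops at $x^*$, so $e_k\ne0$ along a run.

When studying one iteration we drop $k$, and write $\alpha$ for the updated penalty parameter and

$$Z=\mathcal A(x)+D\mathcal A(x)d,\qquad x^+=x+d+\tilde d,\qquad e^+=x^+-x^*.$$

The symbols $O$, $o$ and $\asymp$ refer to $x\to x^*$. They are uniform in $\alpha$ and in all $H$ with $aE_n\preceq H\preceq\bar aE_n$. Near $x^*$ the second test in Step 5 is not used.

If $z=0$, the KKT conditions of Step 2 are

$$\nabla f(x)+Hd+D\mathcal A(x)^*\Lambda=0,\qquad Z\preceq0,\qquad\Lambda\succeq0,\qquad\Lambda Z=0, \tag{3.2}$$

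and Step 4 ensures

$$\Delta:=\nabla f(x)^Td-\alpha P(x)\le-d^THd. \tag{3.3}$$

The first lemma is a form of [7, Lemmas 5.1–5.2] that does not use (1.3).

**Lemma 3.1** *Suppose that A1–A3 hold, $x$ is near $x^*$ and $z=0$. Let $(d,\Lambda)$ satisfy (3.2), with $0\ne d=O(\|e\|)$, $\Lambda-\Lambda_*=O(\|e\|)$ and $S(Z)=0$. Put $U=U(Z)$ and $Kh=U^T(D\mathcal A(x)h)U$. Then*

$$\tilde d=-H^{-1}K^*(KH^{-1}K^*)^{-1}\Big[U^T\big(\mathcal A(x+d)-Z+\|d\|^\varrho E_m\big)U\Big]=O(\|d\|^2), \tag{3.4}$$

$$G(x^+)=-\|d\|^\varrho U^TU+O(\|d\|^3)\prec0, \tag{3.5}$$

$$\theta_\alpha(x^+)-\theta_\alpha(x)-\beta\Delta=(1-\beta)\Delta+\tfrac12d^TWd+o(\|d\|^2). \tag{3.6}$$

*Proof* The map $K=J+O(\|e\|)$ is onto. Since $ZU=0$, constraint (3.1) says that $-Kh$ equals the bracket in (3.4).

We have $\Lambda=U\Phi U^T$ for some $\Phi$, so $\nabla f(x)+Hd=-K^*\Phi$. On the feasible set of (3.1), the objective of Step 3 therefore equals $\frac12h^THh$ plus a constant. Its minimizer is (3.4), which is shorter than $d$ and is retained.

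Next,

$$\mathcal A(x^+)=\mathcal A(x+d)+D\mathcal A(x)\tilde d+O(\|d\|^3)=Z+O(\|d\|^2).$$

Expanding $S$ at $Z$ and using (3.1) gives (3.5). The sign follows from $U^TU\succeq E_p$ and $\varrho<3$. In particular, $P(x^+)=0$.

Finally,

$$\nabla f(x)^T\tilde d=-\langle\Phi,K\tilde d\rangle+O(\|d\|^3)=\tfrac12\langle\Lambda,D^2\mathcal A(x)[d,d]\rangle+O(\|d\|^\varrho).$$

Hence $f(x^+)-f(x)=\nabla f(x)^Td+\frac12d^TWd+o(\|d\|^2)$, which gives (3.6). □

**Lemma 3.2** *Suppose that A1–A5 hold and $x\ne x^*$ is near $x^*$. Then $z=0$, the solution $d$ of Step 2 satisfies the hypotheses of Lemma 3.1, and*

$$J(e+d)=O(\|e\|^2),\qquad\Pi\big(Me+(H+\Sigma)d\big)=O(\|e\|^2),\qquad\|d\|\asymp\|e\|. \tag{3.7}$$

*Proof* By (2.2), a small positive multiple $d_0$ of $v$ satisfies $\|d_0\|\le1$ and $\mathcal A(x)+D\mathcal A(x)d_0\preceq-cE_m$ for all $x$ near $x^*$, with $c>0$. Thus $z=0$, and (3.2) holds by Slater's condition. Comparing objective values with $d_0$ shows that $d$ is bounded. So is $\Lambda$, because

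$$c\operatorname{Tr}\Lambda\le\langle\Lambda,D\mathcal A(x)(d-d_0)\rangle=-(\nabla f(x)+Hd)^T(d-d_0).$$

Put $w=e+d$. Taylor expansion gives $Z-\mathcal A_*=D\mathcal A(x)w+O(\|e\|^2)$ and

$$We+Hd+D\mathcal A(x)^*(\Lambda-\Lambda_*)=O(\|e\|^2). \tag{3.8}$$

Complementarity gives $\langle\Lambda-\Lambda_*,Z-\mathcal A_*\rangle\ge0$. Multiplying (3.8) by $w$, we obtain

$$a\|w\|^2\le O(\|e\|)\|w\|+O(\|e\|^2).$$

Hence $w$, $d$ and $Z-\mathcal A_*$ are $O(\|e\|)$.

Now $\Lambda\mathcal A_*=\Lambda(\mathcal A_*-Z)=O(\|e\|)$, so $\Lambda=U_*\Phi'U_*^T+O(\|e\|)$ for some $\Phi'$. By (3.8), $J^*(\Phi'-\Phi_*)=O(\|e\|)$. Thus A3 gives $\Lambda-\Lambda_*=O(\|e\|)$.

By A5, $\operatorname{rank}\Lambda\ge p$. Since $\operatorname{rank}Z\ge r$ and $\Lambda Z=0$, we get $S(Z)=0$. Expanding this equation at $\mathcal A_*$ gives the first relation in (3.7).

Moreover, $\Lambda=DS(Z)^*\Phi$ with $\Phi=\Lambda_{22}=\Phi_*+O(\|e\|)$. Therefore

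$$D\mathcal A(x)^*(\Lambda-\Lambda_*)=J^*(\Phi-\Phi_*)+\Sigma w+O(\|e\|^2).$$

Substituting this in (3.8) and applying $\Pi$ gives the second relation.

By A4, the map $h\mapsto(Jh,\Pi Mh)$ is injective. The first two relations thus imply $\|e\|=O(\|d\|)+O(\|e\|^2)$, which proves the third. □

## 4 A gap in the rate of convergence

In this section we assume $a>\omega$. This holds automatically when $W\preceq0$ on $T$. Define a constant and a norm by

$$\gamma=\min_{0\ne u\in T}\frac{u^T(aE_n-W)u}{u^T(aE_n+\Sigma)u}\in(0,1),\qquad |h|^2=(\Pi h)^TM\Pi h+\|Jh\|^2.$$

We first show that a small, nearly tangential error stays nearly tangential, whatever admissible matrices are used.

**Lemma 4.1** *Suppose that A1–A5 hold and $a>\omega$. There are $\varepsilon,\delta>0$ with the following property. If $0<|e_j|\le\delta$ and $\|Je_j\|\le\varepsilon\|e_j\|$, then $t_k=1$ and $0<|e_{k+1}|<|e_k|$ for all $k\ge j$, and*

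$$\gamma\le\liminf_{k\to\infty}\frac{|e_{k+1}|}{|e_k|}\le\limsup_{k\to\infty}\frac{|e_{k+1}|}{|e_k|}<1. \tag{4.1}$$

*Proof* Put $\nu=\|Je\|/\|e\|+\|e\|$. By (3.7), both $e-\Pi e$ and $d-\Pi d$ are $O(\nu\|e\|)$. Hence (3.4) and (3.7) give

$$e^+=(I-X)\Pi e+O(\nu\|e\|),\qquad X=(H_T+\Sigma_T)^{-1}M_T.$$

The operator $X$ is self-adjoint for the inner product defined by $M_T$. Its eigenvalues are values of $u^TMu/u^T(H+\Sigma)u$ with $u\in T$. They therefore lie in $[c_0,1-\gamma]$, where $c_0=\lambda_{\min}(M_T)/(\bar a+\|\Sigma\|)$. Thus

$$(\gamma-O(\nu))|e|\le|e^+|\le(1-c_0+O(\nu))|e|. \tag{4.2}$$

By (3.3), the right-hand side of (3.6) is at most

$$\big(-(1-\beta)a+\tfrac12\omega+O(\nu)+o(1)\big)\|d\|^2.$$

Since $\beta<\frac12$ and $a>\omega$, this is negative for small $\nu$.

Choose $\varepsilon$ and $\delta$ so small that the unit step is accepted and $\frac\gamma2|e|\le|e^+|\le(1-\frac{c_0}2)|e|$. Then $Je^+=O(\|e\|^2)=O(\|e^+\|^2)$. After decreasing $\delta$, the point $x^+$ again satisfies the hypotheses. By induction $e_k\to0$ and $\nu_k\to0$, so (4.2) gives (4.1). □

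**Theorem 4.1** *Suppose that A1–A5 hold and $a>\omega$. Every run converging to $x^*$ satisfies one of the following:*

1. *$t_k=1$ for all large $k$, and the run has exact order $\varrho$;*
2. *$t_k=1$ for all large $k$, and (4.1) holds;*
3. *$t_k<1$ for all large $k$, and $\liminf\|e_{k+1}\|/\|e_k\|>0$.*

*In particular, every run converging Q-superlinearly to $x^*$ has exact order $\varrho$.*

*Proof* If Lemma 4.1 applies at some iterate, then (2) holds. Otherwise, for all large $k$,

$$\|Je_k\|>\varepsilon\|e_k\|,\qquad\text{and so}\qquad\|G(x^k)\|\asymp\|e_k\|. \tag{4.3}$$

Suppose that $k$ is large and $x^k$ is feasible. By (3.7), A5 and (4.3),

$$\Delta=-\langle\Phi_*,Jd^k\rangle+O(\|e_k\|^2)=\langle\Phi_*,G(x^k)\rangle+O(\|e_k\|^2)\le-c\|e_k\| \tag{4.4}$$

for some $c>0$. Then $t_k=1$ by (3.6), and $x^{k+1}$ is feasible by (3.5). So if infinitely many iterates are feasible, all late steps are unit steps, and

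$$\|e_{k+1}\|\asymp\|G(x^{k+1})\|\asymp\|d^k\|^\varrho\asymp\|e_k\|^\varrho.$$

This is (1).

If only finitely many iterates are feasible, (3.5) forces $t_k\le\sigma$ for all large $k$. Since $Je_{k+1}=(1-t_k)Je_k+O(\|e_k\|^2)$, (4.3) gives (3). □

*Remark 4.1* The constant $\gamma$ cannot be increased in general. If $\dim T=1$ and $H_k\equiv aE_n$, then $X=(1-\gamma)I$, and the ratios in (4.1) tend to $\gamma$.

*Remark 4.2* Suppose that $\mathcal A$ is affine and the right-hand side of (3.1) is replaced by zero. Then $\tilde d=0$ and $G(x^+)=0$. The same proof now excludes case (1), since it would give $e_{k+1}=0$. Without the inward term, the loss of superlinear convergence observed in [11] thus occurs for every affinely constrained problem covered by Theorem 4.1.

## 5 Superlinear convergence

We now show that order $\varrho$ is attained whatever the sign of $\omega$. A unit step leaves a normal error of size $\|d\|^\varrho$. If the tangential error is smaller still, the next direction is transversal to $T$. Along a transversal direction, a small change of the multiplier supplies the positive curvature that $W$ may lack. A related modification of the secant vector appears in [15].

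For $d^Ty>0$, let

$$\mathcal B(d,y)=E_n-\frac{dd^T}{d^Td}+\frac{yy^T}{d^Ty}$$

be the BFGS update of the identity. It is positive definite and maps $d$ to $y$. As a function of $(d,y)$, it is smooth and homogeneous of degree zero.

**Procedure H** The input is a feasible point $x$, a target $\hat x$, a matrix $\hat\Phi\succeq0$ in $\mathbb S^p$, and a mode, I or II. For $b\in\mathbb R^n$ let

$$d(b)=\hat x-x-b+DG(x)^\dagger\xi,\qquad Z=\mathcal A(x)+D\mathcal A(x)d(b),$$

where $\xi\in\mathbb S^p$ is the solution near zero of $S(Z)=0$. Put

$$\hat\Lambda=U(Z)\hat\Phi U(Z)^T,\qquad y(b)=-\nabla f(x)-\kappa D\mathcal A(x)^*\hat\Lambda,\qquad H(b)=\mathcal B(d(b),y(b)).$$

In mode I, the scalar $\kappa$ is determined by $d(b)^Ty(b)=\|d(b)\|^2$. In mode II, $\kappa=1$. Let $\tilde d(b)$ be the correction of Step 3 for $d(b)$ and $H(b)$. The output is $H(b_1)$, where $b_1=\tilde d(0)$.

**Lemma 5.1** *Suppose that A1 and A3 hold, and fix $\varepsilon>0$ and $q>1$. Let $x\ne x^*$ be feasible and sufficiently near $x^*$, and let*

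$$\hat x-x^*=O(\|e\|^q),\qquad G(\hat x)=O(\|e\|^3),\qquad\hat\Phi-\Phi_*=O(\|e\|^2). \tag{5.1}$$

*Assume $\nabla f(x^*)^Te\ge\varepsilon\|e\|$ in mode I, and $e^TWe\ge\varepsilon\|e\|^2$ in mode II. Then Procedure H is well defined, and the eigenvalues of its output lie between positive constants independent of $x$. With this matrix, Algorithm A takes the unit step to a strictly feasible point*

$$x^+=\hat x+\|e\|^\varrho(v+o(1)). \tag{5.2}$$

*Proof* The proof has two steps.

*Step A.* We analyze the iteration for any $b=O(\|e\|^2)$.

At $\xi=0$ we have $Z=\mathcal A(\hat x)+O(\|e\|^2)$, so $S(Z)=O(\|e\|^2)$. The derivative of $S(Z)$ with respect to $\xi$ is close to the identity. The implicit function theorem gives a unique small solution $\xi=O(\|e\|^2)$, uniformly Lipschitz in $b$. Consequently,

$$d=-e+o(\|e\|),\qquad Z=\mathcal A_*+o(\|e\|),\qquad\hat\Lambda=\Lambda_*+o(\|e\|).$$

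Write $y=y_0+(1-\kappa)g$, where

$$y_0=-\nabla_xL(x,\hat\Lambda)=-We+o(\|e\|),\qquad g=D\mathcal A(x)^*\hat\Lambda=-\nabla f(x^*)+O(\|e\|).$$

In mode I we have $g^Td\ge\frac\varepsilon2\|e\|$, so

$$1-\kappa=\frac{\|d\|^2-y_0^Td}{g^Td}=O(\|e\|). \tag{5.3}$$

In mode II we have $d^Ty=e^TWe+o(\|e\|^2)$.

In both modes, $(d,y)/\|e\|$ therefore stays in a compact subset of the domain of $\mathcal B$. This proves the eigenvalue bounds.

Since $x$ is feasible, $z=0$. The pair $(d,\kappa\hat\Lambda)$ satisfies (3.2) with $H=H(b)$. Thus $d(b)$ is the unique solution of Step 2, and Lemma 3.1 applies. In mode I, $\Delta=\nabla f(x)^Td\le-\frac\varepsilon2\|e\|$. In mode II, (3.3) bounds the right-hand side of (3.6) by $-(\frac12-\beta)e^TWe+o(\|e\|^2)$. In either mode the unit step is accepted, and $x^+$ is strictly feasible.

*Step B.* We locate $x^+$.

By Step A with $b=0$ and (3.4), $b_1=O(\|e\|^2)$. So Step A also applies to $b_1$.

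When $b$ changes from $0$ to $b_1$, the quantities $d,U,K,y_0,g$ change by $O(\|e\|^2)$. The numerator in (5.3) changes by $O(\|e\|^3)$ and the denominator by $O(\|e\|^2)$. Hence $\kappa$ and $y$ change by $O(\|e\|^2)$. By homogeneity of $\mathcal B$, the matrix $H$ changes by $O(\|e\|)$.

The bracket in (3.4) is $O(\|e\|^2)$. It changes by $O(\|e\|^3)$, since the derivatives of $\mathcal A(x+d)-Z$ and of $\|d\|^\varrho$ with respect to $d$ are $O(\|e\|)$. It follows that $\tilde d(b_1)=b_1+O(\|e\|^3)$, and so

$$x^+=\hat x+DG(x)^\dagger\xi+O(\|e\|^3).$$

Expanding $G$ at $\hat x$ gives $G(x^+)=\xi+O(\|e\|^3)$. Comparison with (3.5) yields $\xi=-\|e\|^\varrho(U_*^TU_*+o(1))$, which proves (5.2). □

A suitable target can be computed without knowing $x^*$, once the leading block in Sect. 2 is known. Let

$$F(x,\Phi)=\big(\nabla f(x)+DG(x)^*\Phi,\ G(x)\big).$$

By A3 and A4, $F'(x^*,\Phi_*)$ is nonsingular.

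**Rule N** At $x=x^k$, put $\zeta_0=(x,-(DG(x)^*)^\dagger\nabla f(x))$ and

$$\zeta_{i+1}=\zeta_i-F'(\zeta_0)^{-1}F(\zeta_i),\qquad i=0,1.$$

Write $\zeta_2=(\hat x,\Phi)$, and let $\hat\Phi$ be the projection of $\Phi$ onto the positive semidefinite cone. Obtain $H_k$ from Procedure H in mode I.

**Theorem 5.1** *Suppose that A1, A3 and A4 hold. For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $x^j$ be feasible, with*

$$0<\|e_j\|\le\delta,\qquad\nabla f(x^*)^Te_j\ge\varepsilon\|e_j\|, \tag{5.4}$$

*and use Rule N for $k\ge j$. Then A2 holds, $t_k=1$ for all $k\ge j$, $x^k\to x^*$, and*

$$e_{k+1}/\|e_k\|^\varrho\to v\ne0.$$

*Proof* The error of $\zeta_0$ is $O(\|e\|)$. Since $F'$ is locally Lipschitz, each of the two simplified Newton steps multiplies the error by $O(\|e\|)$ (cf. [16]). The projection is nonexpansive and fixes $\Phi_*$. Thus (5.1) holds with $q=3$.

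We may assume $\varepsilon<\operatorname{Tr}\Lambda_*/\|v\|$. Lemma 5.1 gives $e^+=\|e\|^\varrho(v+o(1))$. By (2.2), for small $\delta$ the feasible point $x^+$ again satisfies (5.4), and $\|e^+\|\le\frac12\|e\|$. The assertions follow by induction. □

Under strict complementarity, the region (5.4) can be reached from every nearby point other than $x^*$.

**Lemma 5.2** *Suppose that A1 and A3–A5 hold. There are $\varepsilon_0>0$ and a neighborhood $V$ of $x^*$ with the following property. For every iterate $x^j\in V\setminus\{x^*\}$ and every $\delta>0$, some finite sequence of positive definite matrices leads Algorithm A to a feasible iterate satisfying (5.4) with $\varepsilon=\varepsilon_0$.*

*Proof* First take $H_j=(1+\|W\|)E_n$. By Lemmas 3.1–3.2 and (3.3), the unit step is accepted, $x^{j+1}$ is strictly feasible, and $e_{j+1}=O(\|e_j\|)$.

The map $\psi(x)=(G(x),\Pi(x-x^*))$ is a local $C^3$ diffeomorphism into $\mathbb S^p\times T$, and $D\psi^{-1}(0)(Y,u)=J^\dagger Y+u$. Put

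$$\bar f(Y,u)=f(\psi^{-1}(Y,u))=-\langle\Phi_*,Y\rangle+\ell(\psi^{-1}(Y,u)).$$

Since $\nabla\ell(x^*)=0$ and $\nabla^2\ell(x^*)=M$,

$$\nabla_Y\bar f=-\Phi_*+O(\|Y\|+\|u\|),\qquad\nabla_u\bar f=M_Tu+O(\|Y\|+\|u\|^2).$$

By A4 and A5, there is $c>0$ such that, for small $(Y,u)$ with $Y\prec0$,

$$\langle\nabla_Y\bar f,Y\rangle+2u^T\nabla_u\bar f\ge c(\|Y\|+\|u\|^2)>0. \tag{5.5}$$

Let $(Y_0,u_0)=\psi(x^{j+1})$ and consider the curve

$$x(\tau)=\psi^{-1}(\tau Y_0,\tau^2u_0),\qquad 0<\tau\le1.$$

It is strictly feasible, and $\frac{d}{d\tau}f(x(\tau))>0$ by (5.5). Moreover, $x(\tau)-x^*=\tau J^\dagger Y_0+O(\tau^2)$ and

$$\nabla f(x^*)^TJ^\dagger Y_0=-\langle\Phi_*,Y_0\rangle\ge2\varepsilon_0\|J^\dagger Y_0\|,\qquad\varepsilon_0:=\frac{\lambda_{\min}(\Phi_*)}{2\|J^\dagger\|}.$$

Hence $x(\tau_0)$ has the required properties for some small $\tau_0>0$.

Divide $[\tau_0,1]$ into intervals $[\tau-s,\tau]$ of equal length $s$. For each of them put $x=x(\tau)$ and $d=x(\tau-s)-x(\tau)$. By compactness, $\|d\|\le C_1s$ and $\nabla f(x)^Td\le-c_1s$ for small $s$, with positive constants independent of $s$ and $\tau$. So for small $s$,

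$$\mathcal A(x)+D\mathcal A(x)d\prec0,\qquad f(x+d)\le f(x)+\beta\nabla f(x)^Td.$$

Take $H=\mathcal B(d,-\nabla f(x))$. Then $(d,0)$ satisfies (3.2). Constraint (3.1) is void, so $\tilde d=0$, and the unit step is accepted. The algorithm therefore visits the nodes in turn and reaches $x(\tau_0)$. □

We can now answer the question of Sect. 1.

**Theorem 5.2** *Suppose that A1 and A3–A5 hold, and let $x^j\ne x^*$ be any iterate sufficiently near $x^*$. Let $\mathcal Q$ be the set of $q>1$ for which some choice of $H_j,H_{j+1},\dots$ satisfying A2 gives a run that converges to $x^*$ with exact order $q$ and has $t_k=1$ for all large $k$. Then*

$$\mathcal Q=(1,\varrho]\quad\text{if }\omega>0,\qquad\qquad\mathcal Q=\{\varrho\}\quad\text{if }\omega\le0.$$

*Proof* Lemma 5.2 and Theorem 5.1 show that $\varrho\in\mathcal Q$, because finitely many positive definite matrices do not affect A2. For any run in the definition of $\mathcal Q$, (3.5) and (3.7) give

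$$\|e_k\|^\varrho\asymp\|G(x^{k+1})\|=O(\|e_{k+1}\|).$$

Hence $\mathcal Q\subseteq(1,\varrho]$. If $\omega\le0$, Theorem 4.1 applies for every $a>0$, so $\mathcal Q=\{\varrho\}$.

Now let $\omega>0$ and $1<q<\varrho$. Choose a unit vector $u\in T$ with $u^TWu=\omega$, and put $\varepsilon=\min\{\varepsilon_0,\omega/2\}$. After the steps of Lemma 5.2 with a small $\delta$, apply Procedure H with

$$\hat x=\psi^{-1}(0,\|e\|^qu),\qquad\hat\Phi=\Phi_*,$$

once in mode I and thereafter in mode II. Lemma 5.1 gives $e^+=\|e\|^q(u+o(1))$. Thus $\|e^+\|\le\frac12\|e\|$ and $(e^+)^TWe^+\ge\varepsilon\|e^+\|^2$, so mode II applies at the next iterate. By induction the run satisfies A2, takes unit steps and has exact order $q$. □

*Remark 5.1* If $\omega\le0$, the bounds in A2 must be allowed to depend on the starting point. For fixed $a$ and $\bar a$, Lemma 4.1 applies to every $x\ne x^*$ near enough to $x^*$ with $G(x)=0$.

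*Remark 5.2* Theorem 5.2 is an existence result, and its constructions use $x^*$. Rule N does not, but it also serves only to show what Algorithm A can attain. Its target $\hat x$ is already more accurate than $x^+$.

## 6 Updates that use only the iterates

Rule N evaluates $\nabla f$ at one point that is not an iterate. We show that, when $a>\omega$, updates with fixed bounds cannot be stably superlinear without such extra information. The proof is an adversary argument, as in the theory of optimal iterations [17].

Fix $\mathcal A$, $a$ and $\bar a$. Call an update *iterate-based* if it always satisfies (1.2), and $H_k$ is determined by $x^0,\dots,x^k$ and the values and derivatives of $f$ at these points. This covers the usual quasi-Newton updates and modifications of the exact Hessian, with eigenvalues clipped to $[a,\bar a]$.

**Theorem 6.1** *Suppose that A1–A5 hold, $a>\omega$, and a run with an iterate-based update converges Q-superlinearly to $x^*$. Then there are functions $\phi\in C_c^\infty(\mathbb R^n)$ of arbitrarily small $C^3$ norm with the following property. For the objective $f+\phi$, the run with the same initial data and update converges only linearly, as in (4.1), to a KKT point satisfying A3–A5.*

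*Proof* By Theorem 4.1, the given run has exact order $\varrho$ and eventually takes unit steps. Fix $s\in(2,\varrho)$ and a unit vector $u\in T$. Let $\chi$ be a smooth function supported in the unit ball and equal to one on the ball of radius $\frac12$. For large $k$ put

$$R=\tfrac12\|e_k\|,\qquad\tau=\|e_k\|^s,\qquad\phi(x)=-\tau\,\chi\Big(\frac{x-x^*}R\Big)\,u^TM(x-x^*).$$

Then $\|\phi\|_{C^3}=O(\tau/R^2)\to0$ as $k\to\infty$.

For large $k$, the points $x^0,\dots,x^k$ lie outside the support of $\phi$. The whole run has only finitely many rejected trial points. Each lies outside the support or equals $x^*$, where $\phi=0$. Hence the perturbed run has the same $x^k,H_k,d^k$ and $\tilde d^k$. By (3.6) and (4.4), the unit step is accepted with a margin of order $\|e_k\|$, whereas $\phi=O(\tau R)$. So $x^{k+1}$ is also unchanged.

On the ball $\|x-x^*\|\le R/2$, the perturbed objective equals

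$$f_\tau(x)=f(x)-\tau u^TM(x-x^*).$$

Apply the implicit function theorem to $F(x,\Phi)=(\tau Mu,0)$. Since $F'(x^*,\Phi_*)(u,0)=(Mu,0)$, it gives a KKT point

$$x^\tau=x^*+\tau u+O(\tau^2)$$

for $f_\tau$. By continuity, A3–A5 and $a>\omega$ persist at $x^\tau$.

The constants in Lemmas 3.1, 3.2 and 4.1 depend only on $a,\bar a,\beta,\varrho$, on local $C^3$ bounds for the data, and on positive lower bounds for $-(\mathcal A_*)_{11}$, $JJ^*$, $\Phi_*$, $M_T$ and $a-\omega$. So Lemma 4.1 holds at $x^\tau$ with $\varepsilon$ and $\delta$ independent of small $\tau$.

Since $s<\varrho$, we have $x^{k+1}-x^\tau=-\tau(u+o(1))$. Also $DG(x^\tau)u\to0$. Thus Lemma 4.1 for $f_\tau$ applies at $x^{k+1}$. All later steps are unit steps, and the iterates stay within $O(\tau)=o(R)$ of $x^*$, where $f+\phi=f_\tau$. The perturbed run therefore satisfies (4.1) at $x^\tau$. □

## 7 Examples

**Problem 1** ([7, Problem 2])

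$$\min\ \exp(-x_1-x_2)\quad\text{s.t.}\quad\begin{pmatrix}x_1&1\\1&x_2\end{pmatrix}\preceq0.$$

Here $x^*=(-1,-1)^T$, $G(x)=x_2-1/x_1$, $\Phi_*=\exp(2)$ and $v=-(1,1)^T$. The subspace $T$ is spanned by $(1,-1)^T$, with $W_T=0$ and $\Sigma_T=\exp(2)$. Thus A1 and A3–A5 hold and $\omega=0$. On this test problem of [7], every Q-superlinear run satisfying (1.2) has exact order $\varrho$.

Both the fast and the slow behavior occur with $H_k\equiv E_2$. If $e_0$ is a small positive multiple of $v$, then $d^k=-e_k$ and $e_{k+1}=\|e_k\|^\varrho v$ exactly. If $x^0\ne x^*$ is a nearby boundary point of the feasible set, the error ratios tend to $1/(1+\exp(2))\approx0.119$ by Remark 4.1.

**Problem 2** For $\omega>-1$, consider

$$\min\ -x_1+\tfrac\omega2x_2^2\quad\text{s.t.}\quad\begin{pmatrix}-1-x_1&x_2\\x_2&x_1-1\end{pmatrix}\preceq0.$$

The feasible set is the unit disc. At $x^*=(1,0)^T$ we have $\Phi_*=1$, $W=\operatorname{diag}(0,\omega)$ and $\Sigma=\operatorname{diag}(0,1)$, and $T$ is the second axis.

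For $\omega>0$, every order in $(1,\varrho]$ is attained. For $-1<\omega\le0$, only $\varrho$ remains. In this range (1.2) and (1.3) are incompatible, so the superlinear convergence theorem of [7] covers no run. Theorem 5.2 nevertheless gives a superlinear run from every nearby point other than $x^*$.

## 8 Concluding remarks

Under A1 and A3–A5, we have determined all exact superlinear orders of Algorithm A for runs that satisfy (1.2) and eventually take unit steps. The exponent $\varrho$ of the correction is always the largest of them. It is the only one precisely when the Hessian of the Lagrangian has no positive critical direction. Theorem 5.1 attains order $\varrho$ without strict complementarity, but the classification uses that assumption, and we leave open which orders occur without it.
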